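# Iterative Partial Maximization Can Fail in a Steep Exponential Family

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing the likelihood over one canonical parameter at a time is known to give the maximum likelihood estimate in a regular exponential family, whenever the estimate exists. We show that regularity cannot be weakened to steepness. We construct steep three-parameter families, with parameter sets that are open except for one point, in which the estimate exists in the interior but the iterates converge to that point. Such a family exists for any compact set of interior starting values and any prescribed order that uses each parameter infinitely often. For a random order of this kind the probability of failure can be made arbitrarily close to one. Always taking the step with the largest gain fails as well.

The result is sharp in two ways. When the observation is interior to the convex support of a steep family, the cyclic algorithm converges if there are two parameters, and an order steered by truncated scores converges in every dimension. We also exhibit failure in a four-parameter model for first passages of Brownian motion, and failure of maximization in the Newton direction with two parameters.

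*Key words*: Coordinate ascent, exponential families, inverse Gaussian distribution, Newton direction, steepness.

## 1. INTRODUCTION

Likelihood theory for a full exponential family is usually developed under the assumption of *steepness*. If the observation lies in the interior of the convex support, steepness ensures that the maximum likelihood estimate is the unique solution of the likelihood equation, see Barndorff-Nielsen (1978). *Regular* families, whose parameter set is open, are steep. The inverse Gaussian family is the standard example of a steep family that is not regular.

Jensen, Johansen & Lauritzen (1988) proved that in a regular family the estimate can be found by *iterative partial maximization*, IPM, that is, by maximizing over each parameter in turn. They regarded existence and uniqueness of the maximum as probably their most critical assumption. In the published version, Jensen, Johansen & Lauritzen (1991), they also proved convergence of repeated maximization in the Newton direction. In a steep family the maximum and all partial maxima exist, are unique and are attained at interior points. One might therefore expect both results to extend.

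Partial maximization can fail for objectives that are not differentiable, Warga (1963), or not concave, Powell (1973). Bolte & Pauwels (2022) show that the iterates may oscillate for a smooth concave objective with many maximizers. None of these features is present here. In terms of mean values, IPM is a method of successive Bregman projections. The convergence theory for such methods allows arbitrary, random and greedy orders, but assumes what in our setting is regularity, see Bauschke & Borwein (1997) and Kostic & Salzo (2021). For Newton's method with exact line search, Jarre & Toint (2016) give a strictly convex counterexample. We know of no earlier counterexample to either algorithm in a steep exponential family, where the objective must come from a Laplace transform.

Section 2 gives the positive results that remain true under steepness. Section 3 contains the main result: with three parameters, no order of updating prescribed in advance is reliable, even if it is random. Section 4 shows that failure also occurs in a classical model, and Section 5 treats the Newton direction. Like Jarre & Toint and Bolte & Pauwels, in Sections 3 and 5 we lay out a path first and fit the function to it afterwards.

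## 2. STEEP FAMILIES

Consider the full exponential family generated by a measure $\mu$ on $R^k$ that is not carried by an affine hyperplane. For an observation $x$, the reciprocal of the likelihood function $L$ is

$$K(\theta)=\int \exp\{\theta\cdot(y-x)\}\,\mu(dy).$$

Let $D=\{K<\infty\}$. *We assume throughout that $D$ has non-empty interior $D^\circ$ and that $x$ is interior to the convex support of $\mu$.* On $D^\circ$ the score is $s(\theta)=x-E_\theta X=-\nabla\log K(\theta)$.

We use the following standard facts, see Barndorff-Nielsen (1978, Chapters 7–9) and, for (F2), Brown (1986, Proposition 3.3) and Rockafellar (1970, Lemma 26.2).

**(F1)** The function $\log K$ is convex and lower semicontinuous, and the sets $\{K\le c\}$ are compact. On $D^\circ$ it is smooth with positive definite Hessian.

**(F2)** The following conditions are equivalent, and define steepness:

- $|s|\to\infty$ along every sequence in $D^\circ$ that tends to a boundary point;
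- the derivative of $\log K$ tends to $+\infty$ along every segment from a point of $D^\circ$ to a boundary point;
- $E_\theta|X|=\infty$ for every $\theta\in D\setminus D^\circ$.

**(F3)** In a steep family $K$ has a unique minimizer $\hat\theta$. It lies in $D^\circ$ and is the only zero of $s$.

Suppose that the family is steep, and fix some coordinates at the values they take at a point of $D^\circ$. The other coordinates parametrize a full family whose open parameter set is the corresponding section of $D^\circ$. By the second condition in (F2), this family is steep too.

Thus maximizing $L$ over the $i$th coordinate gives a unique point $T_i(\theta)\in D^\circ$, determined by the equation $s_i=0$. The map $T_i$ is continuous on $D^\circ$ by the implicit function theorem. An *order* is a sequence of indices $i_1,i_2,\ldots$, and the corresponding IPM algorithm is

$$\theta^{t}=T_{i_t}(\theta^{t-1}),\qquad \theta^0\in D^\circ .$$

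LEMMA 1. *For any order, the sequence $\theta^t$ is bounded and $\theta^{t+1}-\theta^t\to0$.*

*Proof.* The values $K(\theta^t)$ decrease, so boundedness follows from (F1). At the midpoint $m$ of $\theta^t$ and $\theta^{t+1}$ we have $K(m)\ge K(\theta^{t+1})$. Hence

$$\int\big(e^{\theta^t\cdot(y-x)/2}-e^{\theta^{t+1}\cdot(y-x)/2}\big)^2\mu(dy)=K(\theta^t)+K(\theta^{t+1})-2K(m)\le K(\theta^t)-K(\theta^{t+1})\to0.$$

If $(\theta^t,\theta^{t+1})\to(p,q)$ along a subsequence, Fatou's lemma gives $(p-q)\cdot(y-x)=0$ for $\mu$-almost all $y$. So $p=q$. ∎

The second rule in the next theorem is the classical Gauss–Southwell rule, modified by truncating the scores and breaking ties in a fixed way.

THEOREM 1. *In a steep family, IPM converges to $\hat\theta$ from every $\theta^0\in D^\circ$ in each of the following cases:*

(i) *$k=2$, and both indices are used infinitely often;*

(ii) *$k$ is arbitrary, and each step uses the smallest index $i$ that maximizes $\min\{1,|s_i(\theta)|\}$ at the current point.*

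*Proof.* In (i) we may delete immediate repetitions of an index. After the first step the remaining order obeys rule (ii) for as long as $\hat\theta$ has not been reached. It is therefore enough to prove (ii).

Suppose first that there is a limit point $p\in D^\circ$. Take a subsequence $\theta^t\to p$ along which the next index is always the same, say $i$. By Lemma 1, $s_i(p)=\lim s_i(\theta^{t+1})=0$. The rule then forces $s(p)=0$, so $p=\hat\theta$ and $K(\theta^t)\to K(\hat\theta)$. By (F1) and (F3), every limit point equals $\hat\theta$.

Suppose next that all limit points lie on the boundary. Let $j$ be the largest index used infinitely often. From some time on the iterates lie in one section, obtained by fixing the coordinates beyond $j$. Let $(a,b)$ be the range of the $j$th coordinate over this section of $D^\circ$.

Consider the times at which $j$ is selected. At these times $|s_i(\theta^t)|<1$ for $i<j$. Since the section is steep, $|s_j(\theta^t)|\to\infty$. For any $\eta$ in the section, convexity gives

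$$s_j(\theta^t)(\theta^t_j-\eta_j)\le \log K(\eta)-\log K(\hat\theta)+\sum_{i<j}|\eta_i-\theta^t_i|, \tag{2.1}$$

and the right side is bounded in $t$.

Let $z_m\in(a,b)$ be the values of the $j$th coordinate at these times. The increment $z_{m+1}-z_m$ has the sign of the corresponding $s_j$. Fix $a<c<c'<b$. By (2.1), for all large $m$ either

$$z_m<c\ \text{ and }\ z_{m+1}>z_m,\qquad\text{or}\qquad z_m>c'\ \text{ and }\ z_{m+1}<z_m .$$

The increments tend to zero, so the same alternative holds for all large $m$, say the first. Then $z_m$ is eventually increasing. But now $s_j\to+\infty$, and (2.1), being valid for every $\eta$, shows that $z_m\to a$. This is a contradiction. ∎

## 3. FAILURE WITH THREE PARAMETERS

We now show that part (i) of Theorem 1 does not extend to $k=3$, and that rule (ii) cannot be replaced by an order prescribed in advance.

In this section subscripts on coordinates, unit vectors $e_n$ and partial derivatives $\partial_n$ are read modulo 3. Put $Z_n=2^{4^n}$, so that $Z_{n+1}=Z_n^4$, and define

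$$F(\theta)=1+2\sum_{i=1}^3\cosh\theta_i+\sum_{m\ge1}Z_m^{-1}e^{a_m(\theta)},\qquad a_m(\theta)=Z_m^2\theta_m-Z_m^4\theta_{m+1}-Z_m\theta_{m+2}.$$

For a constant $H\ge6$, introduce the rescaled coordinates and the boxes

$$v_n=Z_n^2\theta_n-2^{-n},\qquad B_n=\{\theta \mid v_n,v_{n+1},v_{n+2}\in[1,H]\}.$$

The boxes shrink to the origin, and one can pass from $B_n$ to $B_{n+1}$ by lowering the single coordinate $\theta_n$.

LEMMA 2. *The function $F$ is finite precisely on $(0,\infty)^3\cup\{0\}$. As $n\to\infty$, we have $\partial_{n+1}F\to-\infty$ and $\partial_{n+2}F\to+\infty$ uniformly on $B_n$.*

*Proof.* At a point of the stated set, $a_m\le0$ for all large $m$, and the series converges. At any other point there is a residue class of $m$ for which either $\theta_{m+1}<0$, or $\theta_{m+1}=0<\theta_m$. Along that class the terms tend to infinity.

The gradient of the $m$th term of the series is

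$$e^{a_m}(Z_me_m-Z_m^3e_{m+1}-e_{m+2}).$$

On $B_n$ we have $Z_m^{-2}\le\theta_m\le(H+1)Z_m^{-2}$ for $m=n,n+1,n+2$. In particular, all coordinates lie between $Z_n^{-32}$ and $(H+1)Z_n^{-2}$. For large $n$ this gives

$$\begin{aligned}
|a_m|&\le 3(H+1)/Z_n &&(m<n),\\
0\le a_m&\le H+1&&(m=n),\\
a_m&\le H+1-Z_m^{1/2}&&(m=n+1),\\
a_m&\le Z_m^2/2-Z_m^4Z_n^{-32}\le -Z_m^2/2&&(m\ge n+2).
\end{aligned}$$

The hyperbolic cosines and the terms with $m>n$ therefore contribute $o(1)$ to the gradient. The terms with $m\le n-2$ contribute $O(Z_{n-2}^3)=O(Z_{n-1}^{3/4})$. Adding the terms $m=n-1$ and $m=n$, we find

$$\partial_{n+1}F\le-\{1+o(1)\}Z_n^3,\qquad \partial_{n+2}F=\{1+o(1)\}Z_{n-1}.\qquad ∎$$

On $B_n$ the function $F$ thus drives $\theta_{n+1}$ up and $\theta_{n+2}$ down. We shall add one exponential term for each $n$ that blocks both movements. The only substantial move left is then the one to $B_{n+1}$.

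Let $N=(N_1,N_2,\ldots)$ be an increasing sequence of integers with $N_1\ge3$. Call an order *$N$-fair* if, for every $n$, its first $N_n$ terms can be divided into $n$ consecutive blocks, each containing every index. Call an order *greedy* if each step uses an index that gives the largest increase of $L$.

THEOREM 2. *Given $N$ and a compact set $S\subset(0,\infty)^3$, there is a finite discrete measure $\mu$ on $R^3$ with the following properties.*

(i) *The family is steep, and $D=(0,\infty)^3\cup\{0\}$.*

(ii) *The observation $x=0$ is an atom of $\mu$ and is interior to the convex support, so that $\hat\theta\in(0,\infty)^3$.*

(iii) *For this observation, IPM converges to $0$ from every $\theta^0\in S$, under every $N$-fair order and under every greedy order.*

*Proof. Construction.* Put

$$h_m=v_{m+1}-v_{m+2}=Z_{m+1}^2\theta_{m+1}-Z_{m+2}^2\theta_{m+2}-2^{-m-2}.$$

We choose $n_0\ge1$, depending on $H$, such that for all $m,n\ge n_0$ we have $(H+1)Z_{n+3}^{-2}\le Z_n^{-2}/2$ and

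$$\partial_{n+1}F\le-3,\qquad \partial_{n+2}F\ge3\qquad\text{on }B_n, \tag{3.1}$$

$$h_m\le-2^{-m-3}\qquad\text{on }B_n\text{ if }m\ne n-1,n. \tag{3.2}$$

Lemma 2 provides (3.1). To obtain (3.2) for $m\le n-2$, note that $Z_{m+1}^2\theta_{m+1}\le(H+1)Z_{m+1}^{-6}$ on $B_n$. For $m\ge n+1$, note that the ratio of two coordinates on $B_n$ is at most $(H+1)Z_n^{30}$, whereas $Z_{m+2}^2/Z_{m+1}^2\ge Z_n^{96}$.

Now let

$$K=F+\sum_{m\ge n_0}W_m,\qquad W_m=\exp(M_mh_m),$$

where the constants $M_m\ge1$ will in any case satisfy

$$M_mZ_{m+2}^2\exp(-2^{-m-3}M_m)\le2^{-m}. \tag{3.3}$$

At each point of $(0,\infty)^3\cup\{0\}$ we have $h_m\le-2^{-m-2}$ for all large $m$. So $K$ is finite exactly where $F$ is.

The function $K$ is the Laplace transform of a finite discrete measure $\mu$ whose atoms include $0$ and $\pm e_i$. The only point of $D\setminus D^\circ$ is the origin, and $\int|y|\,\mu(dy)\ge\sum Z_m^3=\infty$. By (F2) and (F3), this proves (i) and (ii).

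*Choice of the constants.* By (3.2) and (3.3), the terms $W_m$ with $m\neq n-1,n$ together contribute at most 1 in absolute value to any partial derivative on $B_n$. The term $W_{n-1}$, if present, decreases in $\theta_{n+1}$ and does not depend on $\theta_{n+2}$. Hence $G_n=K-W_n$ satisfies

$$2\le-\partial_{n+1}G_n\le C_n,\qquad 2\le\partial_{n+2}G_n\le C_n\qquad\text{on }B_n, \tag{3.4}$$

with a constant $C_n$ that depends on $M_{n-1}$ but on no other $M_m$.

We can therefore proceed recursively. Given $C_n$, choose $\delta_n>0$, smaller than its predecessor, with

$$N_n\delta_n\le2^{-n},\qquad 4C_n\delta_n<Z_n^{-2}. \tag{3.5}$$

Then choose $M_n\ge\max(C_n,1/\delta_n)$ so large that (3.3) holds and $M_nZ_{n+2}^2e^{-M_n\delta_n}\le1$. We have $\partial_{n+1}W_n=M_nZ_{n+1}^2W_n$ and $\partial_{n+2}W_n=-M_nZ_{n+2}^2W_n$. It follows that on $B_n$

$$\begin{aligned}
\partial_{n+1}K>0,\quad&\partial_{n+2}K<0&&\text{if }h_n\ge0,\\
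\partial_{n+1}K\le-1,\quad&\partial_{n+2}K\ge1&&\text{if }h_n\le-\delta_n.
\end{aligned} \tag{3.6}$$

Suppose that coordinate $n+1$ or $n+2$ is updated while the other two of $v_n,v_{n+1},v_{n+2}$ lie in $[2,H-1]$. The part of the coordinate line on which $-\delta_n\le h_n\le0$ then lies in $B_n$. By (3.6) and convexity, the new point satisfies

$$-\delta_n<v_{n+1}-v_{n+2}<0. \tag{3.7}$$

This holds whatever the old value of the updated coordinate.

*Fair orders.* Start at a point with $v_{n_0},v_{n_0+1},v_{n_0+2}\in[3,H-2]$. Say that the algorithm starts in *stage* $n_0$, and passes from stage $n$ to stage $n+1$ when it updates coordinate $n$. In stage $n$, call $v_n,v_{n+1},v_{n+2}$ the current values.

Suppose that the current values lie in $[2,H-1]$. By (3.7), an update of coordinate $n+1$ or $n+2$ replaces one of them by a number within $\delta_n$ of another. Coordinate $n$ is also coordinate $(n+1)+2$. So (3.7), with $n+1$ in place of $n$, shows that updating it produces a value $v_{n+3}$ within $\delta_{n+1}$ of $v_{n+2}$. In either case the interval spanned by the current values is extended by at most $\delta_n$.

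Every block that contains all three indices advances the stage. An $N$-fair order therefore makes at most $N_n$ steps in stage $n$. Since $\sum N_n\delta_n\le1$, induction shows that the current values never leave $[2,H-1]$. Thus the iterates of stage $n$ lie in $B_n$, and $\theta^t\to0$.

*Greedy orders.* Consider a point of stage $n$ reached after at least one step, with current values in $[2,H-1]$. The coordinate updated last is $n+1$ or $n+2$. So (3.7) holds, and since the corresponding partial derivative of $K$ vanishes, (3.4) gives $W_n\le C_n/M_n\le C_n\delta_n$. A further update of either of these coordinates moves it by less than $\delta_n$, and so lowers $K=G_n+W_n$ by at most $2C_n\delta_n$.

On the line along coordinate $n$, let $\eta$ be the point with $v_{n+3}=H$. Then $\eta\in B_{n+1}$ and $h_{n+1}(\eta)\le-1$, so $\partial_nK(\eta)\ge1$ by (3.6). By convexity and (3.5),

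$$K(\theta)-K(T_n\theta)\ge K(\theta)-K(\eta)\ge\theta_n-\eta_n\ge Z_n^{-2}/2>2C_n\delta_n.$$

A greedy order therefore selects coordinate $n$. It makes at most two steps in any stage, and the preceding induction applies.

*Starting values.* Let $S\subset[c,c']^3$ with $c>0$, and take $H=4c'/c+2$. Multiplying $\theta_m$ by $4Z_m^{-2}/c$ for $m=n_0,n_0+1,n_0+2$ maps $S$ into the set of starting values used above. Such a change of units preserves $D$ and commutes with the algorithm. This proves (iii). ∎

*Remark 1.* With $N_n=3n$, one family defeats every cyclic order and every scheme that permutes the coordinates afresh in each cycle.

More generally, take any prescribed distribution on orders under which each index almost surely occurs infinitely often, and let $\varepsilon>0$. Choose $N_n$ so that the probability of completing fewer than $n$ blocks in $N_n$ steps is at most $\varepsilon2^{-n}$. The order is then $N$-fair, and the algorithm fails, with probability at least $1-\varepsilon$. For independent uniform choices, convergence to $0$ cannot have probability one, because by Theorem 1 some finite sequence of updates brings $K$ below $K(0)$.

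*Remark 2.* Every one-dimensional family met by the algorithm is regular, so each step can be computed by the Newton–Raphson procedure of Jensen, Johansen & Lauritzen (1988). Their general convergence theorem requires compact level sets, (A1), and that $\hat\theta$ be the only common fixed point of the $T_i$, (A4). On $D^\circ$ the first condition fails. On $D$ the second fails, at the origin only.

*Remark 3.* By (F1), $L(\theta^t)\le L(0)<L(\hat\theta)$ for all $t$. Replacing $\mu$ by a convolution power leaves the iterates unchanged and makes $L(0)/L(\hat\theta)$ as small as we please. Adjoining independent normal components gives examples for every $k>3$.

## 4. FIRST PASSAGES OF BROWNIAN MOTION

The measure in Theorem 2 is very sparse. The next example has a smooth density and a likelihood function that is continuous on all of $D$.

Observe two independent Brownian motions, started at the origin and with identity covariance. The first moves in $R^2\times R$ with drift $(b,r_1)$, where $r_1\ge0$. We record the time $u_1$ and the place $y\in R^2$ at which its last coordinate first reaches 1. The second moves in $R$ with drift $r_2\ge0$, and we record the time $u_2$ at which it first reaches 1. Relative to zero drift,

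$$\log L=b\cdot y-\tfrac12(a_1u_1+a_2u_2)+r_1+r_2,\qquad a_1=|b|^2+r_1^2,\quad a_2=r_2^2 .$$

This is a full steep family with canonical parameter $(b,a)\in R^4$ and $D=\{a_1\ge|b|^2,\ a_2\ge0\}$. The estimate is $\hat b=y/u_1$, $\hat r_j=1/u_j$.

Let $e,e'$ be unit vectors in $R^2$ with $e\cdot e'=c=727/728$. We use linear coordinates on $R^4$ in which one cycle of IPM consists of the following four steps:

1. move $a$ along $(1,-1)$;
2. move $b$ along $e'$;
3. move $a$ along $(1,-2)$;
4. move $b$ along $e$.

THEOREM 3. *There is a constant $C$ such that, whenever $u_1,u_2>0$, $y\cdot e>C$ and $y\cdot e'>C\,y\cdot e$, this cyclic algorithm converges geometrically to zero drift from a non-empty open set of starting values.*

*Proof.* Put $P=b\cdot e$, $Q=b\cdot e'$, $\varepsilon=1/(y\cdot e)$ and $\varepsilon'=1/(y\cdot e')$. Each step is determined by a conserved quantity and a likelihood equation:

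| Step | Conserved | Equation |
|---|---|---|
| 1 | $r_1^2+r_2^2$ | $1/r_1-u_1=1/r_2-u_2$ |
| 2 | $Q^2+r_1^2$ | $r_1=\varepsilon'Q$ |
| 3 | $2r_1^2+r_2^2$ | $1/r_1-u_1=2(1/r_2-u_2)$ |
| 4 | $P^2+r_1^2$ | $r_1=\varepsilon P$ |

In step 2, $P$ changes by $c$ times the change in $Q$. In step 4, $Q$ changes by $c$ times the change in $P$.

After a cycle $r_1=\varepsilon P$, so the point is described by $P>0$, $\xi=Q/P$ and $z=r_2^2/r_1^2$. We follow the next cycle. Terms $o(1)$ tend to zero with

$$\kappa=\max\{\varepsilon,\ \varepsilon'/\varepsilon,\ P(u_1+u_2)\},$$

uniformly for $\xi,z\in[1/4,1]$. Put $\sigma=\varepsilon^2P^2$, $A=(1+z)/4$ and $B=(11-z)/24$.

Step 1 gives $r_2/r_1=1+o(1)$, so both $r_1^2$ and $r_2^2$ become $\sigma\{(1+z)/2+o(1)\}$. Step 2 increases $Q$ by $\varepsilon^2P\{A/\xi+o(1)\}$ and leaves $r_1^2=o(\sigma)$. Step 3 gives $r_2/r_1=2+o(1)$, so that

$$r_1^2=\sigma\{(1+z)/12+o(1)\},\qquad r_2^2=\sigma\{(1+z)/3+o(1)\}.$$

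Step 4 then decreases $P$ by $\varepsilon^2P\{B+o(1)\}$. At the end of the cycle we have

$$\begin{aligned}
z^+&=(1+z)/3+o(1),\\
\xi^+&=\xi+\varepsilon^2\{g(\xi,z)+o(1)\},&g&=A/\xi-c(A+B)+B\xi,\\
P^+/P&=1+\varepsilon^2\{\rho(\xi,z)+o(1)\},&\rho&=cA/\xi-B.
\end{aligned}$$

At $z=1/2$ we have $A=6/16$ and $B=7/16$, and hence

$$g(\xi,\tfrac12)=\frac{7(\xi-7/8)(\xi-48/49)}{16\,\xi},\qquad \rho(\tfrac78,\tfrac12)<-\frac1{112}.$$

We can therefore choose first $\beta>0$ and then $\beta'>0$ so small that the rectangle

$$\mathcal R=\{|\xi-7/8|\le\beta,\ |z-1/2|\le\beta'\}$$

has $g>0$ on its side $\xi=7/8-\beta$, $g<0$ on its side $\xi=7/8+\beta$, and $\rho<-1/112$ throughout.

Let $(\xi,z)\in\mathcal R$, and let $\kappa$ be below a sufficiently small constant $\kappa_0$. Then $|z^+-1/2|\le\beta'/3+o(1)<\beta'$. The variable $\xi$ moves by $O(\varepsilon^2)$, and it moves inwards in a fixed neighbourhood of the two sides just mentioned. So $(\xi^+,z^+)$ is interior to $\mathcal R$. Moreover $0<P^+\le(1-\varepsilon^2/200)P$, so $\kappa$ does not increase and the argument can be repeated.

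It follows that $P,Q,r_1,r_2$ tend to zero geometrically, also at the intermediate steps. Since $e$ and $e'$ are linearly independent, so do $b$ and $a$.

Take $C=1/\kappa_0$. Consider the starting values for which the first cycle ends with $(\xi,z)$ interior to $\mathcal R$ and $P(u_1+u_2)<\kappa_0$. They form an open set by continuity of the $T_i$, and we have just shown that this set is not empty. ∎

The observations covered by Theorem 3 have positive probability under every distribution in the family.

## 5. MAXIMIZATION IN THE NEWTON DIRECTION

The second algorithm of Jensen, Johansen & Lauritzen (1991) maximizes $L$ along the line through $\theta$ with direction $V^{-1}s$, where $V=\mathrm{var}_\theta X$. Since $\nabla K=-Ks$ and $\nabla^2K=K(V+ss^{\mathsf T})$, this line also has direction $(\nabla^2K)^{-1}\nabla K$. For $k=1$ the algorithm ends in one step. For $k=2$, where IPM is still reliable, it can fail.

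THEOREM 4. *There is a steep two-dimensional family, with $x=0$ interior to the convex support, in which repeated maximization in the Newton direction converges to a boundary point of $D$ from a non-empty open set of starting values.*

*Proof. Construction.* Let

$$F(\theta)=2e^{\theta_1}+e^{-\theta_1}+e^{\theta_2}+e^{-\sqrt{\theta_2}},\qquad\theta_2\ge0.$$

This is the Laplace transform of three atoms together with a stable law of index $1/2$ on the negative half of the second axis.

Put $t_n=2^{-n}$ and $p_n=(t_n,t_n^3)$. Let $\ell_n$ be the affine function whose graph passes through $p_n$ and $p_{n+1}$. Its slope is $\sigma_n=7t_n^2/4$. Put $h_n(\theta)=\ell_n(\theta_1)-\theta_2$.

By strict convexity of $t^3$ for $t\ge0$, the maximum of $h_m$ on the compact set $\{0\}\cup\{p_n\mid n\ne m,m+1\}$ is negative. Call it $-2\eta_m$, and note that $\eta_m\to0$. For fixed $n$ we have $h_m(p_n)\to-t_n^3$ as $m\to\infty$, and the gradients of the $h_m$ are uniformly bounded. So there are closed discs $U_n$ with centre $p_n$ and positive radius at most $t_n^3/2$ such that $h_m\le-\eta_m$ on $U_n$ whenever $m\ne n-1,n$.

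Let

$$K=F+\sum_{m\ge n_0}W_m,\qquad W_m=\exp(M_mh_m),$$

where $M_m\ge1$ and $M_m^2e^{-M_m\eta_m}\le2^{-m}$. If $\theta_2>0$, then $h_m(\theta)\to-\theta_2$ and the series converges. Thus $D^\circ=\{\theta_2>0\}$. The stable component makes the family steep by (F2), and $0$ is interior to the convex support.

On $U_n$ we have $\partial_1F=1+o(1)$ and $\partial_2F=O(t_n^{-3/2})$, with $\partial_2F<0$ for large $n$. We fix $n_0$ so large that for $n\ge n_0$ we have $2\sigma_{n-1}\le1$ and the following holds on $U_n$. First, $\partial_2K<0$, so that $\nabla K\ne0$. Second, for every direction $(1,\sigma)$ with $0\le\sigma\le2\sigma_{n-1}$, the derivative of $F$ lies in $[3/4,5/4]$, and the terms $W_m$ with $m\ne n-1,n$ together contribute at most $1/8$ in absolute value.

Call the graph of an affine function $\ell$ an *$n$-line* if, for $0\le t\le1$,

$$|\ell(t)-\ell_n(t)|\le\varepsilon_n,\qquad|\ell'-\sigma_n|\le\varepsilon_n,\qquad\Big|\frac{d}{dt}W_n(t,\ell(t))\Big|\le\frac18 .$$

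The graphs of $\ell_n$ and $\ell_{n+1}$ cross at the centre of $U_{n+1}$. So we can fix $0<\varepsilon_n\le\omega_{n+1}=(\sigma_n-\sigma_{n+1})/2$ and $\delta_{n+1}>0$, independently of the $M_m$, such that $h_{n+1}$ takes both values $0$ and $-\delta_{n+1}$ on the part of any $n$-line inside $U_{n+1}$.

Put $\tau_n=(1,\sigma_n)$ and $\lambda=M_nW_n$. Call a point of $U_n$ an *$n$-point* if

$$1/2\le\lambda\le2/\omega_n,\qquad|\tau_n\cdot\nabla K|\ge c_n|\nabla K| .$$

Here $c_n=\omega_n/2$ for $n>n_0$. To fix $c_{n_0}$, consider the interior points of $U_{n_0}$ with $1<\lambda<2$. They form an open set, which is non-empty when $M_{n_0}$ is large. On this set $\tau_{n_0}\cdot\nabla K\ge1/2$, and $|\nabla K|$ has a bound independent of the $M_m$. So there is a $c_{n_0}>0$, independent of the $M_m$, for which all these points are $n_0$-points.

*The minimum of $K$ on an $(n-1)$-line is attained at an $n$-point, if $M_n$ is large.* Inside $U_n$ the derivative of $K$ along the line is

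$$\gamma-\lambda(\ell'-\sigma_n),\qquad\text{where }\ \tfrac12\le\gamma\le\tfrac32,\quad \omega_n\le\ell'-\sigma_n\le1 .$$

For large $M_n$ this is negative where $h_n=0$ and positive where $h_n=-\delta_n$. The minimum therefore lies in $U_n$, and there $\lambda=\gamma/(\ell'-\sigma_n)$ satisfies the required bounds. At the minimum $\nabla K$ is orthogonal to $(1,\ell')$, which gives $|\tau_n\cdot\nabla K|\ge\omega_n|\nabla K|/2$.

*The Newton line through an $n$-point is an $n$-line, if $M_n$ is large.* On $U_n$ we have

$$\nabla^2K=J+M_n\lambda\,\nu\nu^{\mathsf T},\qquad\nu=(\sigma_n,-1)^{\mathsf T},$$

where $J$ has a bound depending only on $n$ and $M_{n-1}$. The adjugate of a $2\times2$ matrix is linear in the matrix. The Newton direction is therefore proportional to

$$\mathrm{adj}(J)\nabla K+M_n\lambda(\tau_n\cdot\nabla K)\,\tau_n,$$

and hence to $\tau_n+O(1/M_n)$, uniformly over $n$-points. The line thus has slope $\sigma_n+O(1/M_n)$. Along it, $M_nh_n=\log(\lambda/M_n)+O(1)$ for $0\le t\le1$, with $\lambda$ evaluated at the $n$-point. So $h_n=O(M_n^{-1}\log M_n)$ along the line, and both $W_n$ and its derivative along the line are $O(1/M_n)$. These are the three conditions for an $n$-line.

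Choose $M_{n_0},M_{n_0+1},\ldots$ successively so that both assertions hold. Started at any $n_0$-point, the algorithm then visits $U_{n_0+1},U_{n_0+2},\ldots$ in turn and converges to $0$. ∎
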